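\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\g}{\bm{g}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\allowdisplaybreaks

\title{Recovering a High Threshold Layer from Nearly Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

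\begin{document}
\maketitle

\begin{abstract}
Goel and Panigrahy showed that the lowest layer of a deep network can be recovered in polynomial time if its $d$ units have high thresholds and the input is Gaussian. We determine how far the Gaussian assumption can be relaxed. Suppose the labels are noiseless and the input density is within a factor $1\pm\eta$ of the Gaussian density at every point. Their guarantee extends to $\eta=\polylog(d)/\sqrt d$, and for statistical query algorithms it extends no further. This fragility comes from the thresholds. A sum of orthonormal units tolerates constant $\eta$ at a constant threshold, but when each unit fires with a polynomially small probability $\mu$, the critical value of $\eta$ is $\sqrt{\mu+1/d}$ up to logarithmic factors. For intersections of halfspaces far from the origin we also prove matching bounds above the critical value.
\end{abstract}

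\section{Introduction}
Algorithms that provably recover the weights of a neural network usually need one hidden layer and Gaussian inputs. \citet{GP19}, building on \citet{GLM17}, found a way around the first restriction. They consider
\[
f_{\W}(\x)=P\big(u_t(\w_1^T\x),\ldots,u_t(\w_d^T\x)\big),\qquad \x\in\R^d .
\]
The unit vectors $\w_i$ are the rows of $\W$, and $P$ stands for all the upper layers. The activation is the sign $u_t(a)=\one[a>t]$ or the ReLU $u_t(a)=(a-t)_+$. Suppose that $\W$ has bounded condition number and that $P$ is multilinear, with linear coefficients $\Theta(1)$ and other coefficients $O(1)$. For $t=C\sqrt{\log d}$ they recover $\W$ to accuracy $1/\poly(d)$ in polynomial time. The reason is that two units rarely fire together, so the network behaves like its linear part.

We ask whether the second restriction can be relaxed too, and we study a very mild relaxation.

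\begin{definition}
A distribution $D$ is \emph{$\eta$-Gaussian} if its density with respect to $\gamma=\mathcal N(0,\mathbf I_d)$ lies in $[1-\eta,1+\eta]$ everywhere.
\end{definition}

The learner sees noiseless examples $(\x,f_{\W}(\x))$ with $\x$ drawn from an unknown $\eta$-Gaussian distribution. Every event, however rare, keeps its probability up to a factor $1\pm\eta$. In particular the units still fire one at a time, so one might expect a small constant $\eta$ to be harmless. We show that even $\eta=d^{-0.49}$ is too large.

\subsection{Our Contributions}
Let $\mu=\Pr_{g\sim\mathcal N(0,1)}[g>t]$ be the probability that a unit fires, and let
\[
\zeta=\sqrt{\mu+1/d}.
\]
Our lower bounds are in the statistical query (SQ) model of \citet{Kea98}. Queries may depend on the label in any way. The bounds rule out even finding a vector that is slightly correlated with one row.

\paragraph{Higher thresholds are more fragile.} Our main result identifies $\zeta$ as the critical size of the perturbation.

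\begin{theorem}[informal version of Theorems \ref{thm:lower} and \ref{thm:sum}]
Let $t=\Theta(\sqrt{\log d})$, let $\W$ be orthogonal and let $P=\sum_iX_i$. SQ algorithms of polynomial cost can weakly recover $\W$ from $\eta$-Gaussian inputs if and only if $\eta\le\zeta\cdot\polylog(d)$. For larger $\eta$ the cost is $d^{\Omega(\log(\eta/\zeta)/\log\log d)}$, and this lower bound holds for every symmetric $P$.
\end{theorem}

At a constant threshold the same network tolerates constant $\eta$. At $t=\sqrt{2a\log d}$ it tolerates $\eta=d^{-\min(a,1)/2+o(1)}$. So, for a fixed small $\eta$, raising the threshold turns an easy problem into a hard one.

\paragraph{Recovery for deep networks.} For high thresholds we have $\zeta\approx d^{-1/2}$, and this limit can be reached for the whole class of networks described above.

\begin{theorem}[informal version of Theorem \ref{thm:alg}]
Under the assumptions of \citet{GP19} on the network, if $\eta\le\polylog(d)/\sqrt d$, then all rows of $\W$ can be recovered within error $\epsilon$ in time $\poly(d,1/\epsilon)$.
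\end{theorem}

\paragraph{Intersections of halfspaces far from the origin.} This is the main application in \citet{GP19}. Here we determine the cost above the critical value as well.

\begin{theorem}[informal version of Corollary \ref{cor:tight}]
For an intersection of $d$ orthogonal halfspaces at distance $t=C\sqrt{\log d}$ from the origin, the SQ cost of weak recovery is $d^{\Theta(\Lambda/\log(t^2/\Lambda))}$, where $\Lambda=\log(\eta\sqrt d)$. For $\eta=d^{-0.49}$ this is $d^{\Theta(\log d)}$.
\end{theorem}

Near the critical value we obtain the exact exponent: each further factor $t$ in $\eta$ divides the required tolerance by $\sqrt d$. At these thresholds polynomially many examples determine $\W$ even for small constant $\eta$, so the obstacle is computational.

\subsection{Related Work}
The closest lower bound is that of \citet{HSSV22}. They show that a $k$-dimensional cube has little low-degree Hermite weight and is therefore $k^{-0.49}$-close in $L^1$ to a bounded function with none. Following \citet{DFTWW15} and \citet{DKPZ21}, they deduce an $n^{\Omega(\log k/\log\log k)}$ SQ bound for agnostically learning cubes hidden in $\R^n$, for $k=O(n^{0.49})$. We follow their plan of bounding the low-degree part and then cancelling it. Their perturbation corrupts the labels, and at a high threshold its size would exceed the probability that any unit fires. Ours leaves every label correct and is small at every point. Our bounds also allow $k=n$, cover real-valued labels, lose no $\log\log$ factor for halfspaces, and are matched by algorithms as a function of the size of the perturbation.

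Bounded reweightings along one hidden direction give SQ bounds for biased halfspaces with Massart noise \citep{DKKTZ22} and for mean estimation with missing data \citep{DKP26}. \citet{KSV24} prove SQ bounds for halfspaces when the learner must detect a shift between training and test data. Known hard networks under Gaussian inputs rely on cancellation between units \citep{DKKZ20} or on carefully designed upper layers \citep{CGKM22}. \citet{ADKM24} study sparsely activated networks on the hypercube. Our hard network can be a plain sum of orthonormal units.

The spherical harmonic approach to SQ bounds appears in \citet{JKMS25} and \citet{LM26}. Our tensor decomposition adapts the clipping and random contraction method of \citet{MSS16} and \citet{SS17}. Using higher moments to gain robustness is familiar from clustering \citep{HL18,KSS18}. The main new ingredient is Lemma \ref{lem:key}, which shows that sparse activations say little about symmetric low-degree statistics of the input.

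\subsection{Notation}
Vectors, matrices and tensors are in bold. Logarithms are natural and $d$ is sufficiently large. The constants $C,c>0$ may change between statements. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. We write $h_m$ for the normalized Hermite polynomial, $\HH_m(\x)$ for the Hermite tensor, and $\hat u_m=\E[u_t(g)h_m(g)]$.

Let $\sigma$ be the uniform distribution on the unit sphere. Let $\mathcal H_\ell\subset L^2(\sigma)$ be the spherical harmonics of degree $\ell$, with dimension $N_\ell$ and projection $\Pi_\ell$. For a distribution $Q$ on the sphere, put
\[
\beta_\ell(Q)=\max\{\E_Q\,p:\ p\in\mathcal H_\ell,\ \|p\|_{L^2(\sigma)}=1\},\qquad
B_m(Q)=\sum_{\ell=1}^m\beta_\ell(Q),\qquad
\rho_\ell(Q)=\frac{\beta_\ell(Q)}{\sqrt{N_\ell}} .
\]

A \emph{query} is a measurable function $\varphi(\x,y)\in[-1,1]$. The oracle returns $\E_{\x\sim D}\,\varphi(\x,f_{\W}(\x))$ up to an additive tolerance $\tau$. The \emph{cost} of an algorithm is the larger of $1/\tau$ and its number of queries. An algorithm \emph{weakly recovers} $\W$ if it outputs at most $\exp(d^{1/4})$ unit vectors and one of them satisfies $|\vv^T\w_i|\ge d^{-1/4}$ for some $i$.

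\medskip\noindent\textbf{Note:} Appendix \ref{app:pre} states the standard facts that we use. Proofs omitted from the main text are in Appendices \ref{app:lower} and \ref{app:upper}.

\section{Hardness in the Presence of a Small Perturbation}
In this section $\W$ is uniformly random in $SO(d)$. We construct one $\eta$-Gaussian distribution $D$. The learner's input is $\W^T\x$ with $\x\sim D$, which is again $\eta$-Gaussian, and its label is $f_{\W}(\W^T\x)=f_{\mathbf I}(\x)$. The learner knows everything except $\W$.

\begin{assumptions}\label{ass:sym}
The activation is sign or ReLU with $2\le t\le\log d$. The function $P$ is measurable and invariant under permutations of its arguments.
\end{assumptions}

Both $\sum_iX_i$ and $1-\prod_i(1-X_i)$ are symmetric and satisfy the conditions of \citet{GP19}. The restriction $t\le\log d$ is harmless, since beyond it units fire with probability $d^{-\Omega(\log d)}$.

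\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $m\ge1$ be an integer and suppose $(\log d)^{Cm}\zeta\le\eta\le1/2$. Under Assumptions \ref{ass:sym}, there is an $\eta$-Gaussian $D$ for which every algorithm of cost at most $d^{m/10}$ weakly recovers $\W$ with probability $o(1)$.
\end{theorem}

Let $\theta(\x)$ consist of $\|\x\|$ and the sorted list of the numbers $(x_i-t)_+$. It determines the label. Let $Q_\theta$ be the conditional law of $\x/\|\x\|$ given $\theta$, for $\x\sim\gamma$. The proof has three steps: 1) the low-degree moments of $Q_\theta$ are close to those of $\sigma$, 2) a small reweighting makes them equal, and 3) a random rotation hides the remaining moments.

\subsection{Step 1: Sparse Activations Reveal Little}
\begin{lemma}\label{lem:key}
Let $p$ be a symmetric, homogeneous, harmonic polynomial of degree $\ell\ge1$ with $\E_\gamma p^2=1$. For every $q\ge\log d$ we have $\|\E_\gamma[p\mid\theta]\|_q\le q^{C\ell}\zeta$.
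\end{lemma}

We avoid computing the conditional law by integrating by parts, as in Stein's method. The Gaussian divergence of a vector field that is tangent to the level sets of $\theta$ has conditional mean zero. We build such a field whose divergence is nearly a multiple of $p$.

\begin{proof}
Write $Z\preceq a$ if $\|Z\|_q\le q^{C\ell}a$ for all $q\ge\log d$, with $C$ an absolute constant. By Cauchy--Schwarz these bounds can be multiplied. Taking a maximum of $d$ variables costs only a factor $d^{1/q}\le e$.

Choose a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,t-1/t]$, $\chi=0$ on $[t,\infty)$ and $|\chi'|\le2t$. Let $\psi=1-\chi$. Let $\bm\chi$ and $\bm\psi$ be the diagonal matrices with entries $\chi(x_i)$ and $\psi(x_i)$. For a vector field $\vv$, put $\nabla^*\vv=\x^T\vv-\operatorname{div}\vv$, so that $\E[F\,\nabla^*\vv]=\E[\nabla F^T\vv]$ for Lipschitz $F$. Define
\[
A=\x^T\bm\chi\x,\qquad B=\x^T\bm\chi\nabla p,\qquad \vv=A\,\bm\chi\nabla p-B\,\bm\chi\x .
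\]
Then $\x^T\vv=0$, and $v_i=0$ whenever $x_i\ge t$. So $\nabla F^T\vv=0$ almost everywhere if $F$ is a smooth compactly supported function of $\|\x\|^2$ and the $(x_i-t)_+$. Hence $\E[\nabla^*\vv\mid\theta]=0$, and it suffices to prove
\begin{equation}\label{eq:stein}
\nabla^*\vv-d\ell p\preceq d\zeta .
\end{equation}

Since $p$ is homogeneous and harmonic, $\nabla^*\nabla p=\ell p$. Thus $p$ lies in the $\ell$th Hermite chaos and $\E\|\nabla^2p\|_F^2=\ell(\ell-1)$. By symmetry, $\E(\partial_ip)^2=\ell/d$ for each $i$. Let $J$ be the number of $i$ with $x_i>t-1/t$. It is binomial with mean $O(d\mu)$, so $\|J\|_q=O(d\mu+q)$. Together with Fact \ref{fact:hyper}, this gives
\begin{equation}\label{eq:basic}
p\preceq1,\qquad \max_i|x_i|\preceq1,\qquad \max_i|\partial_ip|\preceq d^{-1/2},\qquad \|\nabla^2p\|_F\preceq1,\qquad J\preceq d\zeta^2 .
\end{equation}
One term needs cancellation, and we treat it in Appendix \ref{app:lower}.

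\begin{claim}\label{claim:dec}
$\nabla^*(\bm\psi\nabla p)\preceq\zeta$.
\end{claim}

The product rule gives
\[
\nabla^*\vv=A\,\nabla^*(\bm\chi\nabla p)-\nabla A^T\bm\chi\nabla p-B\,\nabla^*(\bm\chi\x)+\nabla B^T\bm\chi\x .
\]
We bound the four terms using \eqref{eq:basic} and $d^{-1/2}\le\zeta\le1$.
\begin{enumerate}
\item We have $A-d=(\|\x\|^2-d)-\x^T\bm\psi\x\preceq\sqrt d+d\zeta^2\le2d\zeta$. By the claim, $\nabla^*(\bm\chi\nabla p)-\ell p\preceq\zeta$. So the first term minus $d\ell p$ is $\preceq d\zeta$.
\item Since $\max_i|\partial_iA|\preceq1$, the second term is $\preceq\sqrt d\le d\zeta$.
\item We have $B=\ell p-\x^T\bm\psi\nabla p\preceq1+\sqrt d\zeta^2\le2\sqrt d\zeta$. Also $\nabla^*(\bm\chi\x)$ is a sum of $d$ independent centered variables, so it is $\preceq\sqrt d$ by Fact \ref{fact:mz}. The third term is therefore $\preceq d\zeta$.
\item By homogeneity $\nabla^2p\,\x=(\ell-1)\nabla p$. Hence
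\[
\nabla B=\operatorname{diag}\big(\chi(x_i)+x_i\chi'(x_i)\big)\nabla p+(\ell-1)\nabla p-\nabla^2p\,\bm\psi\x .
\]
Since $\|\bm\psi\x\|\le\sqrt J\max_i|x_i|$, we get $\|\nabla B\|\preceq\sqrt d\zeta$. As $\|\bm\chi\x\|\preceq\sqrt d$, the fourth term is $\preceq d\zeta$.
\end{enumerate}
This proves \eqref{eq:stein}.
\end{proof}

\subsection{Step 2: Approximate to Exact Moment Matching}
\begin{lemma}\label{lem:reweight}
Let $0<\eta\le1/2$, and suppose $B_m(Q)\le24^{-m}\eta$ and $B_{4m}(Q)\le6^{-m}$. There is a function $\delta$ with $|\delta|\le\eta$ such that $Q'=(1+\delta)Q$ is a probability distribution with $\beta_1(Q')=\cdots=\beta_m(Q')=0$. If $Q$ depends measurably on a parameter, so does $\delta$.
\end{lemma}

We apply this lemma separately for each $\theta$ and leave the law of $\theta$ unchanged. Conditioning on $\|\x\|$ is needed because there are as many units as dimensions. A query can isolate any thin shell, so matching moments only on average over the radius would not suffice.

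\subsection{Step 3: Hiding the Remaining Moments}
\begin{lemma}\label{lem:sq}
Let $\x$ have any distribution, let $\theta$ be any statistic that determines $\|\x\|$ and the label $y$, and let $Q'_\theta$ be the law of $\x/\|\x\|$ given $\theta$. For a query $\varphi$, put $\Xi(\W)=\E\,\varphi(\W^T\x,y)$. Then $\Xi=\E_{\W}\Xi+\sum_{\ell\ge1}\Xi_\ell$ in $L^2(SO(d))$, where
\[
\Big\|\sum_{\ell>L}\Xi_\ell\Big\|_2\le\E_\theta\sup_{\ell>L}\rho_\ell(Q'_\theta)\quad(L\ge0),\qquad
\|\Xi_\ell\|_q\le q^{2\ell}\,\E_\theta\,\rho_\ell(Q'_\theta)\quad(q\ge2,\ \ell\le d-2).
\]
If every query satisfies $\Pr_{\W}[|\Xi-\E_{\W}\Xi|>\tau]\le\pi_0$, then an algorithm with $n$ queries of tolerance $\tau$ weakly recovers $\W$ with probability at most $n\pi_0+o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hypothesis forces $m\le\log d/\log\log d$. Since $Q_\theta$ is permutation invariant, $\beta_\ell(Q_\theta)^2=\sum_p(\E_{Q_\theta}p)^2$, where $p$ runs over an orthonormal basis of the symmetric elements of $\mathcal H_\ell$. The size of this basis is at most the number of partitions of $\ell$, which is at most $2^\ell$.

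Let $\ell\le4m$ and extend each such $p$ homogeneously. Then
\[
\E_\gamma p^2=\E\|\x\|^{2\ell}\le(2d)^\ell,\qquad \E_{Q_\theta}p=\|\x\|^{-\ell}\,\E_\gamma[p\mid\theta].
\]
We have $\|\x\|^2\ge d/2$ except with probability $e^{-\Omega(d)}$. Apply Lemma \ref{lem:key} with $q=\log^2d$, Markov's inequality and a union bound. Outside a set of $\theta$ of probability $d^{-\Omega(\log d)}$,
\[
B_{4m}(Q_\theta)\le(\log d)^{O(m)}\zeta\le24^{-m}\eta .
\]
For these $\theta$, let $Q'_\theta=(1+\delta_\theta)Q_\theta$ be given by Lemma \ref{lem:reweight}. For the others put $\delta_\theta=0$. Let $D$ have density $1+\delta_{\theta(\x)}(\x/\|\x\|)$ with respect to $\gamma$.

We now bound the degrees above $m$. Draw $\theta$, and then draw $\x,\x'$ independently from $\gamma$ conditioned on $\theta$. Let $s$ be the cosine of the angle between them. By Fact \ref{fact:sphere}(c) and $Q'_\theta\le2Q_\theta$,
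\begin{equation}\label{eq:high}
\E_\theta\sup_{\ell\ge1}\rho_\ell(Q'_\theta)^2\le d^{-\Omega(\log d)}+4\,\E\min(1,s^2+Y^2)^{(m+1)/2},
\end{equation}
where $Y$ is a coordinate of an independent uniform unit vector in $\R^{d-1}$.

Each of $\x,\x'$ is marginally Gaussian. So, except with probability $d^{-\Omega(\log d)}$, both have entries bounded by $\log d$, coordinate sums bounded by $\sqrt d\log d$, and squared norms at least $d/2$. The law of the pair is unchanged if we permute the coordinates of $\x'$ at random. Over this permutation, $\x^T\x'$ has mean at most $\log^2d$ in absolute value, and a transposition changes it by at most $4\log^2d$. Azuma's inequality gives $|\x^T\x'|=O(\sqrt d\log^3d)$ except with probability $d^{-\Omega(\log d)}$.

It follows that $s^2+Y^2\le d^{-0.9}$ except with probability $d^{-\Omega(\log d)}$, so \eqref{eq:high} is at most $d^{-2m/5}$. By Lemma \ref{lem:sq}, the variance of $\Xi$ is at most $d^{-2m/5}$ for every query. For $\tau=d^{-m/10}$, Chebyshev's inequality gives $\pi_0=d^{-m/5}$. The success probability is thus at most $d^{-m/10}+o(1)$.
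\end{proof}

\subsection{A Sharper Bound for Intersections of Halfspaces}
Take the sign activation and $P=1-\prod_i(1-X_i)$. The label is $0$ exactly on $\bigcap_i\{\w_i^T\x\le t\}$. We now also allow \emph{conditional queries}, in which the expectation is conditioned on a label of the learner's choice. The rarity of the label $1$ then plays no part in the bound.

\begin{theorem}\label{thm:half}
There is an absolute constant $C$ with the following property. Let $2\sqrt{\log d}\le t\le\log d$ and $\eta\le1/2$. Let $1\le m\le t^2$ be an integer with $(Ct^2/m)^{m/2}\le\min(\eta\sqrt d,d^{1/8})$. There is an $\eta$-Gaussian $D$ for which every algorithm that makes at most $d^{\log d}$ conditional queries of tolerance
\[
\tau=\eta\,\big(\log^8d/\sqrt d\big)^{m+1}
\]
weakly recovers $\W$ with probability $o(1)$.
\end{theorem}

Here we use the coarser statistic $\theta=(\|\x\|,y)$ and replace Step 1 by the following lemma. Put $V_\ell=\big(e^2(1+t^2/\ell)\big)^{\ell/2}$.

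\begin{lemma}\label{lem:caps}
Let $|r^2-d|\le d/t^2$ and $U=\{\z:\max_iz_i>t/r\}$. Let $Q$ be $\sigma$ conditioned on $U$ or on its complement. For $\ell\ge1$ we have $\beta_\ell(Q)\le3\sqrt{\ell/d}\,V_\ell$. Moreover, every distribution $Q'=(1+\delta)Q$ with $|\delta|\le\eta$ satisfies $\beta_\ell(Q')\le\min\{\beta_\ell(Q)+\eta V_\ell,\ 2e^{t^2/2}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:half}]
The hypothesis gives $\eta\ge d^{-1/2}$ and $m\le\log d$, so $\tau\ge d^{-\log d}$. The sequence $V_\ell$ is increasing, $V_m\le(2e^2t^2/m)^{m/2}$, and $V_{4m}\le V_m^4$. So for large $C$, Lemma \ref{lem:reweight} applies to $Q_\theta$ for both labels and every radius in Lemma \ref{lem:caps}. Define $D$ as before. Given either label, the other radii have probability at most $e^{-\sqrt d}=o(\tau)$, and we may disregard them.

Let $q=L=\lfloor\log^3d\rfloor$, and apply Lemma \ref{lem:sq} to $D$ conditioned on a label. The terms $\Xi_1,\ldots,\Xi_m$ vanish. For $m<\ell\le L$, Lemma \ref{lem:caps} and $N_\ell\ge(d/\ell)^\ell$ give
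\[
\|\Xi_\ell\|_q\le q^{2\ell}\cdot4\sqrt\ell\,\eta\,\big(e^2(\ell+t^2)/d\big)^{\ell/2}\le\eta\,\big(O(\log^{15}d)/d\big)^{\ell/2}.
\]
These bounds sum to $o(\tau)$. By Markov's inequality, $|\sum_{\ell\le L}\Xi_\ell|>\tau/3$ with probability at most $e^{-q}$. The sum of the remaining terms has $L^2$ norm at most $2e^{t^2/2}(L/d)^{L/2}\le d^{-L/3}$, so it too exceeds $\tau/3$ with probability at most $e^{-q}$. Thus $\pi_0\le2e^{-q}$ and $d^{\log d}\pi_0=o(1)$.
\end{proof}

\section{Recovery in the Presence of a Small Perturbation}
We now show that these limits are attained. Call an example \emph{active} if its label differs from $P(\bm0)$.

\begin{assumptions}\label{ass:alg}
The matrix $\W$ has unit rows and condition number at most a constant $\kappa$. The activation is sign or ReLU with a known threshold $C\sqrt{\log d}\le t\le\log d$, where $C$ is large enough in terms of $\kappa$. An example is active whenever exactly one unit fires.
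\end{assumptions}

The last condition holds for every multilinear $P$ with nonzero linear coefficients, and we need nothing else about $P$. An example is active with probability $\Theta(d\mu)$. So $P(\bm0)$ is the most common label, and for $t=O(\sqrt{\log d})$ an active example costs $\poly(d)$ draws.

\begin{theorem}\label{thm:alg}
Under Assumptions \ref{ass:alg}, let $3\le m\le t^2/16$ and
\[
\eta\le c\min\big\{1,\ (t^2/4m)^{m/2}/\sqrt d\big\},
\]
where $c$ is small enough in terms of $\kappa$. There is an algorithm that uses $d^{O(m)}\poly(1/\epsilon)$ active examples and time and, with probability $1-o(1)$, returns all rows of $\W$ within error $\epsilon$, up to their order.
\end{theorem}

For $\eta\le\polylog(d)/\sqrt d$, a constant $m$ suffices. The algorithm first finds every row to constant accuracy and then refines the estimates.

\subsection{Step 1: Approximate Recovery using Higher Moments}
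Let $M_i$ be $\gamma$ conditioned on $\w_i^T\x>t$. Then $\E_{M_i}\HH_m=a_m\w_i^{\otimes m}$, where $a_m=\E[h_m(g)\mid g>t]$. The first lemma explains why a larger $m$ helps. The signal $a_m$ grows with $m$, while the quantity $\Gamma$ that controls the error stays $O(d)$ until $a_m$ reaches $\sqrt d$.

\begin{lemma}\label{lem:gamma}
If $1\le m\le t^2/16$, then $a_m\ge h_m(t)\ge(t^2/4m)^{m/2}$. Every $p$ of unit norm in the $m$th Hermite chaos satisfies
\[
\sum_i\E_{M_i}p^2\le\Gamma:=d+2\kappa^2h_m(t)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:tensor}
For all constants $\kappa$ and $\alpha>0$ there is $\xi>0$ with the following property. Let $m\ge3$, let $R\subseteq[d]$ be nonempty, and let $\|\T-\sum_{i\in R}\w_i^{\otimes m}\|_F\le\xi\sqrt{|R|}$. From $\T$ one can compute $\poly(d)$ unit vectors in time $d^{O(m)}$ such that, with probability $1-e^{-d}$, at least half of the $\w_i$ with $i\in R$ are within distance $\alpha$ of one of them.
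\end{lemma}

Put $\Delta=\kappa^{-2}$, so that $|\w_i^T\w_j|\le1-\Delta$ for $i\ne j$. Let $\alpha=\Delta^2/100$ and $S(\vv,a)=\{\x:\vv^T\x>(1-2a)t\}$. Let $D^+$ be the distribution of active inputs.

\begin{lemma}\label{lem:geom}
Suppose $d^{-2}\le\eta\le0.01$.
\begin{enumerate}
\item[(a)] Let $\vv$ be a unit vector and $a\in\{\alpha,4\alpha\}$. If $\vv^T\w_i\ge1-a$, then $M_i(S(\vv,a))\ge1-d^{-10}$. If $\vv^T\w_i\le1-4a$, then $M_i(S(\vv,a))\le d^{-10}$, and this also holds conditioned on any value of $\w_i^T\x$ in $[t,(1+a)t]$.
\item[(b)] Under $M_i$, a second unit fires with probability at most $d^{-9}$.
\item[(c)] We have $D^+\le2\gamma/(d\mu)$. Also $D^+=\frac\omega d\sum_iM_i$ for a function $0\le\omega\le2$ that satisfies $|\omega-1|\le3\eta$ wherever exactly one unit fires.
\end{enumerate}
\end{lemma}

We may assume $\eta\ge d^{-2}$, since increasing $\eta$ to this value preserves the hypothesis of Theorem \ref{thm:alg}.

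\begin{algorithm}[h]
\caption{FindRows}
\begin{algorithmic}
\STATE Start with an empty set $\mathcal V$.
\WHILE{$|\mathcal V|<d$}
\STATE Let $K$ be the complement of $\bigcup_{\vv\in\mathcal V}S(\vv,4\alpha)$. Estimate $\T=(d/a_m)\,\E_{D^+}[\one_K\HH_m]$.
\STATE Compute a list of candidates from the estimate, using Lemma \ref{lem:tensor}.
\STATE For each candidate $\vv$ in turn, estimate $D^+(S(\vv,\alpha))$ within $0.1/d$. Add $\vv$ to $\mathcal V$ if the estimate exceeds $0.5/d$ and $\vv$ is at distance more than $0.7\Delta$ from $\mathcal V$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:find}
With probability $1-o(1)$, FindRows stops within $\log_2d+1$ rounds and returns unit vectors with $\vv_i^T\w_i\ge1-4\alpha$ for all $i$. It can be run with $d^{O(m)}$ active examples, or with queries to $D^+$ at cost $d^{O(m)}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:geom}, $D^+(S(\vv,\alpha))\ge0.9/d$ if $\vv^T\w_i\ge1-\alpha$ for some $i$. It is at most $2d^{-10}$ if $\vv^T\w_i\le1-4\alpha$ for all $i$. So every candidate within distance $\alpha$ of a row passes the test, and every candidate that passes is within $\sqrt{8\alpha}<0.3\Delta$ of a row. Distinct rows are at least $\sqrt{2\Delta}>1.4\Delta$ apart. Hence the distance rule keeps exactly one vector for each row found.

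Let $R\neq\emptyset$ index the rows not yet found. For $i\notin R$, we have $M_i(K)\le d^{-10}$. For $i\in R$ and $\vv\in\mathcal V$, we have $\vv^T\w_i\le1-0.7\Delta\le1-16\alpha$, so $M_i(K)\ge1-d^{-9}$. Therefore the functions $r_i=\omega\one_K-\one[i\in R]$ satisfy
\[
\sum_i\E_{M_i}r_i^2\le9\eta^2|R|+8d^{-8}\le10\eta^2|R| .
\]
Now $\T-\sum_{i\in R}\w_i^{\otimes m}=a_m^{-1}\sum_i\E_{M_i}[r_i\HH_m]$. Pair this tensor with an arbitrary symmetric tensor of unit norm. Cauchy--Schwarz and Lemma \ref{lem:gamma} give
\[
\Big\|\T-\sum_{i\in R}\w_i^{\otimes m}\Big\|_F\le\frac{\eta\sqrt{10|R|\Gamma}}{a_m}\le\sqrt{10|R|}\Big(\frac{\eta\sqrt d}{h_m(t)}+\sqrt2\kappa\eta\Big)\le\frac\xi2\sqrt{|R|} .
\]
Summing Lemma \ref{lem:gamma} over a basis of the chaos gives $\E_{D^+}\|\HH_m\|_F^2\le2d^{m-1}\Gamma$. So $d^{O(m)}$ fresh examples estimate $\T$ within $\xi/2$ with probability $1-1/d$. Queries do the same by Fact \ref{fact:trunc}. By Lemma \ref{lem:tensor}, each round finds at least half of $R$.
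\end{proof}

\subsection{Step 2: Refining the Estimates}
The perturbation biases every moment, but it cannot move the boundary of the region where a unit fires. We use this boundary to reach arbitrary accuracy.

\begin{algorithm}[h]
\caption{RefineRows$(\varepsilon)$}
\begin{algorithmic}
\STATE Draw $\lceil d^3/\varepsilon^2\rceil$ active examples. Let $K_i$ be the complement of $\bigcup_{j\ne i}S(\vv_j,4\alpha)$.
\STATE For each $i$, find the shortest $\vv$ with $\vv^T\x\ge t$ for all examples $\x\in K_i$, and set $\vv_i'=\vv/\|\vv\|$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
If $\|\vv_i-\w_i\|\le\varepsilon\le\sqrt{8\alpha}$ for all $i$, then with probability at least $1-\varepsilon/d$ we have $\|\vv_i'-\w_i\|\le\varepsilon/2$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Run FindRows. Then run RefineRows with $\varepsilon=\sqrt{8\alpha}\,2^{-j}$ for $j=0,1,\ldots$ until the error is below $\epsilon$. Each call solves $d$ convex quadratic programs, and the failure probabilities sum to $o(1)$.
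\end{proof}

\noindent\textbf{Note:} By uniform convergence for halfspaces, $\poly(d)$ active examples make the test in FindRows valid for all $\vv$ at once. Testing every point of an $\alpha$-net of the sphere then replaces the tensor step. So the sample complexity is polynomial for every $\eta\le0.01$.

\subsection{Matching Bounds for Intersections of Halfspaces}
\begin{corollary}\label{cor:tight}
Consider weak recovery of an intersection of $d$ orthogonal halfspaces from conditional queries, with $C\sqrt{\log d}\le t\le\log d$.
\begin{enumerate}
\item[(a)] Let $t^3/\sqrt d\le\eta\le c$ and $\Lambda=\log(\eta\sqrt d)$. The optimal cost is $d^{\Theta(m^*)}$, where $m^*=\Lambda/\log(t^2/\Lambda)$.
\item[(b)] Let $\eta=t^s/\sqrt d$ for a fixed non-integer $s>2$. The largest tolerance at which polynomially many queries suffice is $d^{-(\lceil s\rceil+1)/2}$, up to a factor $\polylog(d)$.
\end{enumerate}
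\end{corollary}

\begin{proof}
(a) Put $b=t^2/\Lambda\ge2C^2$, and note that $m^*\ge1$. For $m=\lceil4m^*\rceil+3$ we have $m\le2\Lambda$, so $t^2/4m\ge b/8\ge\sqrt b\ge4$. Thus $(t^2/4m)^{m/2}\ge b^{3/4}\eta\sqrt d$, and Lemma \ref{lem:find} gives the upper bound.

For the lower bound, let $C_1$ be the constant in Theorem \ref{thm:half}. If $c'$ is a small constant and $1\le m\le c'm^*$, then
\[
\frac m2\log\frac{C_1t^2}{m}\le\frac{c'\Lambda}{2\log b}\log\frac{C_1b\log b}{c'}\le\frac\Lambda8 ,
\]
so the theorem applies. It also applies with $m=1$, because $\eta\sqrt d\ge t^3$. Take $m=\max(1,\lfloor c'm^*\rfloor)$.

(b) The lower bound is Theorem \ref{thm:half} with $m=\lfloor s\rfloor$. For the upper bound, output the candidates from the first round of FindRows with $m=\lceil s\rceil$. In that round $|R|=d$, so a Frobenius error of $\xi\sqrt d/2$ is allowed. The entries of $\HH_m$ are at most $\polylog(d)$ outside an event of $D^+$-probability $d^{-\Omega(\log d)}$, and by Cauchy--Schwarz this event contributes negligibly. So $d^m$ queries of tolerance $\tau$ estimate $\T$ within $d^{m/2+1}\tau\,\polylog(d)$. Hence $\tau=d^{-(m+1)/2}/\polylog(d)$ suffices.
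\end{proof}

\section{More Robust Recovery at Lower Thresholds}
Finally we show that the dependence on $\mu$ in Theorem \ref{thm:lower} is the right one.

\begin{theorem}\label{thm:sum}
Let $\W$ be orthogonal and $P=\sum_iX_i$. Suppose that either
\begin{enumerate}
\item[(a)] $t$ is a fixed constant, $\eta$ is a small enough constant depending on $t$, and $m\in\{3,4\}$ is suitably chosen; or
\item[(b)] $0<t\le\log d$, $3\le m\le t^2/16$ and $\eta\le c\min\{1,\zeta\,(t^2/4m)^{m/2}\}$ for a small absolute constant $c$.
\end{enumerate}
Then an SQ algorithm with cost and time $d^{O(m)}/\mu^2$ outputs $\poly(d)$ unit vectors such that, with probability $1-o(1)$, at least half of the rows are within distance $0.1$ of one of them.
\end{theorem}

For $t=\Theta(\sqrt{\log d})$ and $\eta\le\zeta\,\polylog(d)$, case (b) holds with constant $m$.

\begin{proof}
Let $\T=\E_D[(f_{\W}-d\hat u_0)\HH_m]/\hat u_m$. For $D=\gamma$ this equals $\sum_i\w_i^{\otimes m}$. Hence
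\[
\Big\|\T-\sum_i\w_i^{\otimes m}\Big\|_F\le\frac{\eta}{|\hat u_m|}\sup_p\E_\gamma\big|(f_{\W}-d\hat u_0)\,p\big|,
\]
where $p$ has unit norm in the $m$th chaos. The units are independent under $\gamma$, so the supremum is at most $\sqrt d\,\|u_t\|_2$.

(a) Integration by parts shows that $\hat u_m$ is a nonzero multiple of $h_{m-1}(t)$ for sign and of $h_{m-2}(t)$ for ReLU. Consecutive Hermite polynomials have no common zero, so $\hat u_m\ne0$ for some $m\in\{3,4\}$. The error is then $O(\eta\sqrt d)$.

(b) Cauchy--Schwarz and Lemma \ref{lem:gamma} give
\[
\E_\gamma[f_{\W}|p|]\le\|u_t\|_2\sum_i\big(\mu\,\E_{M_i}p^2\big)^{1/2}\le\|u_t\|_2\sqrt{\mu d\Gamma} .
\]
The same bound holds for $d\hat u_0\le d\sqrt\mu\,\|u_t\|_2$. Since $h_m$ increases on $[t,\infty)$, Fact \ref{fact:tail} gives $\hat u_m\ge\hat u_0h_m(t)\ge\sqrt{\mu/2}\,\|u_t\|_2\,h_m(t)$. So the error divided by $\sqrt d$ is at most
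\[
\frac{\sqrt2\,\eta\min(\mu^{-1/2},2\sqrt\Gamma)}{h_m(t)}=O\Big(\frac{\eta}{\zeta h_m(t)}+\eta\Big)=O(c).
\]

In both cases the error is at most $\xi\sqrt d/2$ and $|\hat u_m|=\Omega(\mu/\log d)$. We estimate $\T$ using Fact \ref{fact:trunc} and apply Lemma \ref{lem:tensor}.
\end{proof}

\section{Conclusion}
High thresholds let a learner ignore the upper layers, but they make recovery sensitive to the input distribution. For SQ algorithms, the guarantee of \citet{GP19} survives a pointwise change of the density by $\polylog(d)/\sqrt d$ and no more. Some questions remain. For ReLU with $\eta=d^{-0.49}$, our lower and upper exponents are $\log d/\log\log d$ and $\log d$. Our arguments do not cover the sigmoid, which is not zero below its threshold. We also do not know whether a cryptographic assumption implies the same lower bounds for all efficient algorithms.

\appendix
\section{Prerequisites}\label{app:pre}
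\subsection{Hermite Polynomials and Probability}
The $m$th Hermite chaos is the span of the products $\prod_ih_{k_i}(x_i)$ with $\sum_ik_i=m$. Its elements satisfy $\E\|\nabla p\|^2=m\,\E p^2$. The symmetric tensor $\HH_m(\x)$ is defined by $\langle\HH_m(\x),\w^{\otimes m}\rangle=h_m(\w^T\x)$ for unit vectors $\w$. The map $\mathbf A\mapsto\langle\mathbf A,\HH_m\rangle$ is an isometry from symmetric tensors onto the $m$th chaos.

\begin{fact}[Hypercontractivity; see \citealp{Bec92} for the sphere]\label{fact:hyper}
Under $\gamma$ or $\sigma$, a polynomial $p$ of degree at most $\ell$ satisfies $\|p\|_q\le(q-1)^{\ell/2}\|p\|_2$ for $q\ge2$.
\end{fact}

\begin{fact}[Marcinkiewicz--Zygmund]\label{fact:mz}
Independent centered variables satisfy $\|\sum_iZ_i\|_q\le2\sqrt q\,\|(\sum_iZ_i^2)^{1/2}\|_q$ for $q\ge2$.
\end{fact}

\begin{fact}\label{fact:tail}
Let $t\ge2$ and let $Z$ have the law of $g-t$ given $g>t$. Then $\Pr[Z>s]\le e^{-ts}$ and $\E Z=\Theta(1/t)$. By log-concavity, $\E Z^2\le2(\E Z)^2$. Also $\Pr[g>t-1/t]=O(\mu)$.
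\end{fact}

\begin{fact}[\citealp{Tro12}]\label{fact:tropp}
If $\mathbf Z$ is a centered Gaussian symmetric $d\times d$ matrix with $\|\E\mathbf Z^2\|\le v$, then $\Pr[\|\mathbf Z\|\ge s]\le2d\,e^{-s^2/2v}$.
\end{fact}

\begin{fact}[\citealp{BEHW89}]\label{fact:net}
In a class of VC dimension $k$, with probability $1-e^{-b}$ a sample of size $O((k\log(2/a)+b)/a)$ meets every set of mass at least $a$.
\end{fact}

\begin{fact}\label{fact:trunc}
If $\E F^2\le v$, then clipping $F$ at $\pm2v/a$ changes its mean by at most $a/2$. So one query of tolerance $a^2/4v$ estimates $\E F$ within $a$.
\end{fact}

\subsection{Spherical Harmonics and Rotations}
\begin{fact}[see \citealp{AH12}]\label{fact:sphere}
\leavevmode
\begin{enumerate}
\item[(a)] The dimensions $N_\ell$ are nondecreasing and $N_\ell\ge(d/\ell)^\ell$.
\item[(b)] Let $\Omega_{ik}=z_i\partial_k-z_k\partial_i$, which generates the rotations of the $(i,k)$-plane. For $p\in\mathcal H_\ell$ we have $\|\Omega_{ik}p\|_2\le\ell\|p\|_2$ and $\sum_{i<k}\|\Omega_{ik}p\|_2^2=\ell(\ell+d-2)\|p\|_2^2$.
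\item[(c)] Let $\z,\z'\sim Q$ be independent and $s=\z^T\z'$. Let $Y$ be a coordinate of an independent uniform unit vector in $\R^{d-1}$. The addition theorem and Laplace's integral formula give
\[
\rho_\ell(Q)^2=\E\big(s+\mathrm i\sqrt{1-s^2}\,Y\big)^\ell\le\E\min(1,s^2+Y^2)^{\ell/2}.
\]
\end{enumerate}
\end{fact}

We also use the cap bound $\sigma(z_1\ge s)\le e^{-ds^2/2}$ for $s\ge0$.

\begin{fact}\label{fact:so}
For $p,p'\in\mathcal H_\ell$, the function $\W\mapsto\langle p\circ\W^T,p'\rangle$ has $L^2(SO(d))$ norm $\|p\|_2\|p'\|_2/\sqrt{N_\ell}$. Such functions are orthogonal for different $\ell$. Every $F$ in their span for a fixed $\ell\le d-2$ satisfies $\|F\|_q\le q^{2\ell}\|F\|_2$ for $q\ge2$.
\end{fact}

The first two statements are Schur orthogonality. For the last, give $SO(d)$ the metric in which the generators of the plane rotations are orthonormal. Its Ricci curvature is $(d-2)/2$, and $F$ is a Laplace eigenfunction with eigenvalue $\ell(\ell+d-2)$. By the Bakry--\'Emery theorem \citep{BGL14}, the heat semigroup at time $s$ is a contraction from $L^2$ to $L^q$ when $e^{(d-2)s}=q-1$. So $\|F\|_q\le(q-1)^{\ell(\ell+d-2)/(d-2)}\|F\|_2$.

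\section{Omitted Proofs for Hardness}\label{app:lower}
\begin{proof}[Proof of Claim \ref{claim:dec}]
Write $\partial_ip=\sum_{j<\ell}h_j(x_i)G_{ij}$, where $G_{ij}$ does not involve $x_i$ and $\|G_{ij}\|_2\le\sqrt{\ell/d}$. Then
\[
\nabla^*(\bm\psi\nabla p)=\sum_{j<\ell}\sum_ig_j(x_i)G_{ij},\qquad g_j(a)=a\,\psi(a)h_j(a)-(\psi h_j)'(a).
\]
Each $g_j$ has Gaussian mean zero and vanishes for $a\le t-1/t$. Also $\max_i|g_j(x_i)|\preceq1$, since $t\le\log d$.

Fix $j$. We use the standard method of decoupling by a random subset \citep{dG99}. Obtain $\tilde G_i$ from $G_{ij}$ by multiplying each Hermite product that involves $n$ variables by $2^{n+1}$. For a uniformly random $I\subseteq[d]$,
\[
\sum_ig_j(x_i)G_{ij}=\E_I\sum_{i\in I}g_j(x_i)\,\E[\tilde G_i\mid\x_{I^c}],
\]
because a term survives exactly when $i\in I$ and its other $n$ variables lie outside $I$.

For fixed $I$ and $\x_{I^c}$, the summands on the right are independent and centered. Each $\E[\tilde G_i\mid\x_{I^c}]$ is a polynomial of degree less than $\ell$ with $L^2$ norm at most $2^\ell\sqrt{\ell/d}$. So the square root of the sum of the squared summands is at most
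\[
\sqrt J\,\max_i|g_j(x_i)|\,\max_i\big|\E[\tilde G_i\mid\x_{I^c}]\big|\preceq\sqrt d\,\zeta\cdot d^{-1/2}=\zeta .
\]
Apply Fact \ref{fact:mz} conditionally on $\x_{I^c}$, and then the triangle inequality over $I$ and $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reweight}]
Norms are taken under $\sigma$. Every polynomial $p$ of degree at most $k$ satisfies $|\E_Qp-\E_\sigma p|\le B_k(Q)\|p\|_2$. Let $p$ have degree at most $m$ and $\|p\|_2=1$. By Fact \ref{fact:hyper}, $\|p^2\|_2\le3^m$ and $\|p^4\|_2\le49^m$. Hence
\[
\E_Qp^2\ge1-2^{-m}\ge\tfrac12,\qquad\E_Qp^4\le9^m+(49/6)^m\le2\cdot9^m .
\]
H\"older's inequality gives $\E_Q|p|\ge(\E_Qp^2)^{3/2}(\E_Qp^4)^{-1/2}\ge3^{-m}/4$. So $\E_Q|p|$ is a norm on $\mathcal P=\mathcal H_0\oplus\cdots\oplus\mathcal H_m$, and on this space $|\E_Qp-\E_\sigma p|\le\frac\eta2\E_Q|p|$.

It follows that
\[
\Psi(p)=\eta\,\E_Q\sqrt{1+p^2}+\E_Qp-\E_\sigma p
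\]
is strictly convex on $\mathcal P$ and at least $\frac\eta2\E_Q|p|$. So it has a unique minimizer $p_*$. Put $\delta=\eta p_*/\sqrt{1+p_*^2}$. The first-order condition says that $\E_Q[(1+\delta)p]=\E_\sigma p$ for all $p\in\mathcal P$, including $p=1$. Finally, $\Psi$ is continuous in $p$ and measurable in the parameter, so its unique minimizer is measurable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sq}]
Let $\varphi_\theta(\z)=\varphi(r\z,y)$, where $r$ and $y$ are the radius and label determined by $\theta$. For each fixed $\z$ the vector $\W^T\z$ is uniform. So the map sending $F$ to the function $\W\mapsto\E_{Q'_\theta}F(\W^T\z)$ is a contraction from $L^2(\sigma)$ to $L^2(SO(d))$, even when $Q'_\theta$ is singular.

On $\mathcal H_\ell$, the functional $\E_{Q'_\theta}$ is the inner product with a harmonic of norm $\beta_\ell(Q'_\theta)$. By Fact \ref{fact:so}, the images of the components $\Pi_\ell\varphi_\theta$ are orthogonal and have norms $\rho_\ell(Q'_\theta)\|\Pi_\ell\varphi_\theta\|_2$. Let $\Xi_\ell$ be the average of the $\ell$th image over $\theta$. Both bounds follow from $\|\varphi_\theta\|_2\le1$, the triangle inequality and Fact \ref{fact:so}.

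For the last statement, let the oracle answer $\E_{\W}\Xi$ whenever this is within tolerance. Fix the algorithm's random seed and consider the run in which all answers are of this form. Its queries and output do not depend on $\W$, and the true run agrees with it except with probability $n\pi_0$. By the cap bound, a fixed list succeeds with probability at most $2d\exp(d^{1/4}-\sqrt d/2)=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:caps}]
Let $U_i=\{z_i>t/r\}$ and $\nu=\sigma(U_i)$. The cap bound gives $\nu\le e^{-(t^2-1)/2}\le2d^{-2}$. The density of $z_1$ is $\Theta(\sqrt d)(1-z_1^2)^{(d-3)/2}$, and integrating it over $[t/r,(t+1)/r]$ gives $\nu\ge e^{-t^2}$. The probability of $U_2$ given $z_1$ decreases with $|z_1|$, so $\sigma(U_1\cap U_2)\le\nu^2$. By inclusion--exclusion, $U$ has measure at least $d\nu/2$, and so does its complement.

We first record a level-$\ell$ inequality. Suppose $|F|\le1$ and $F$ is supported on a set of measure at most $a$, where $a\ge e^{-t^2}$. H\"older's inequality and Fact \ref{fact:hyper} with $q=2+t^2/\ell$ give
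\begin{equation}\label{eq:level}
\|\Pi_\ell F\|_2\le a^{1-1/q}(q-1)^{\ell/2}\le aV_\ell .
\end{equation}

Next we split the Laplacian into plane rotations, as in \citet{CLL04}. Let $F_{ik}$ be the indicator of $\bigcup_{j\ne i,k}U_j$. It is invariant under rotations of the $(i,k)$-plane, so $\Omega_{ik}\Pi_\ell F_{ik}=0$. Moreover $\one_U-F_{ik}$ is supported on $U_i\cup U_k$. By Fact \ref{fact:sphere}(b) and \eqref{eq:level},
\[
\ell(\ell+d-2)\|\Pi_\ell\one_U\|_2^2=\sum_{i<k}\|\Omega_{ik}\Pi_\ell(\one_U-F_{ik})\|_2^2\le\binom d2\ell^2(2\nu V_\ell)^2 .
\]
So $\|\Pi_\ell\one_U\|_2\le\sqrt{2d\ell}\,\nu V_\ell$, and the same holds for the complement. Dividing by $d\nu/2$ bounds $\beta_\ell(Q)$.

Let $E$ be the set on which we condition. The first bound on $\beta_\ell(Q')$ follows by applying \eqref{eq:level} to $\delta\one_E/\eta$ with $a=\sigma(E)$. The second holds because $\|dQ'/d\sigma\|_2\le2\sigma(E)^{-1/2}\le2e^{t^2/2}$.
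\end{proof}

\section{Omitted Proofs for Recovery}\label{app:upper}
Since $\W$ has unit rows, its singular values lie in $[1/\kappa,\kappa]$.

\begin{proof}[Proof of Lemma \ref{lem:gamma}]
For $s\ge t$, put $r_j=\sqrt j\,h_j(s)/h_{j-1}(s)$. The Hermite recurrence reads $r_1=s$ and $r_{j+1}=s-j/r_j$. By induction, $s/2\le r_j\le s$ for $j\le m$. Hence $h_j(s)/h_{j-1}(s)\ge t/(2\sqrt m)\ge2$, which gives $h_m(t)\ge(t^2/4m)^{m/2}$. Also $h_m'(s)/h_m(s)=m/r_m\in(0,t/8]$. So $h_m$ increases on $[t,\infty)$, and $a_m\ge h_m(t)$.

Let $b_j=\E[h_j(g)^2\mid g>t]$. We have $h_m(s)\le h_m(t)e^{t(s-t)/8}$, so Fact \ref{fact:tail} gives $b_m\le2h_m(t)^2$. For $1\le j\le m$ we have $b_j\le4^{j-m}b_m\le jb_m/m$.

Write $p=\sum_{j=0}^mh_j(\w_i^T\x)p_{ij}$, where $p_{ij}$ lies in the $(m-j)$th chaos of the coordinates orthogonal to $\w_i$. For fixed $i$ the $p_{ij}$ are orthogonal. Therefore
\[
\E_{M_i}p^2=\sum_jb_j\|p_{ij}\|_2^2\le1+\frac{b_m}m\sum_jj\|p_{ij}\|_2^2=1+\frac{b_m}m\,\E_\gamma(\w_i^T\nabla p)^2 .
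\]
Sum over $i$ and use $\E_\gamma\|\W\nabla p\|^2\le\kappa^2m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tensor}]
Symmetrize $\T$ and write $\T=\T_0+\mathbf E$, where $\T_0=\sum_{i\in R}\w_i^{\otimes m}$. Put $k=|R|$. For $j\ge1$, the Gram matrix of the $\w_i^{\otimes j}$ is an entrywise power of $\W\W^T$. By the Schur product theorem its eigenvalues lie in $[\kappa^{-2},\kappa^2]$. Let $\y_i$ be the dual basis of the $\w_i^{\otimes(m-2)}$ in their span. Its Gram matrix has eigenvalues in the same interval. Write $\T(\g)$ for the symmetric matrix obtained by contracting $m-2$ modes with $\g$. Then $\T_0(\y_i)=\w_i\w_i^T$ for $i\in R$.

As a $d\times d^{m-1}$ matrix, $\T_0$ has norm at most $\kappa^2$. So at most $\xi^2k/\kappa^4$ singular values of $\T$ exceed $2\kappa^2$. Let $\mathbf P$ be the projection that removes their left singular vectors, and put $\T'(\g)=\mathbf P\,\T(\g)\mathbf P$. For standard Gaussian $\g$ we then have $\|\E\,\T'(\g)^2\|\le4\kappa^4$. Moreover,
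\[
\|\T'(\y_i)-\w_i\w_i^T\|\le2\|\w_i-\mathbf P\w_i\|+\|\mathbf E(\y_i)\|_F,
\]
where $\sum_i\|\w_i-\mathbf P\w_i\|^2\le\xi^2k$ and $\sum_i\|\mathbf E(\y_i)\|_F^2\le\kappa^2\xi^2k$. By Markov's inequality, the left side is at most $5\kappa\xi$ for at least half of the $i\in R$.

Fix such an $i$ and write $\g=g_1\y_i/\|\y_i\|+\g_\perp$, with $\g_\perp$ orthogonal to $\y_i$. By Fact \ref{fact:tropp}, $\|\T'(\g_\perp)\|\le4\kappa^2\sqrt{\log d}$ with probability at least $1/2$. Independently, for any constant $b\ge1$, we have $g_1\ge b\sqrt{\log d}$ with probability at least $d^{-b^2}$. When both events occur,
\[
\Big\|\frac{\|\y_i\|}{g_1}\T'(\g)-\w_i\w_i^T\Big\|\le5\kappa\xi+\frac{4\kappa^3}{b} .
\]
For small $\xi$ and large $b$, the Davis--Kahan theorem puts the top eigenvector of $\T'(\g)$ within $\alpha$ of $\pm\w_i$. Draw $d^{b^2+2}$ independent vectors $\g$, and output each top eigenvector with both signs.
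\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Take $C\ge5/\alpha$.

(a) Under $M_i$ we have $\vv^T\x=(\vv^T\w_i)(\w_i^T\x)+Z$, where $Z$ is centered Gaussian with variance $1-(\vv^T\w_i)^2$ and is independent of $\w_i^T\x$. If $\vv^T\w_i\ge1-a$, then $\x\notin S(\vv,a)$ requires $Z\le-at$. If $\vv^T\w_i\le1-4a$ and $\w_i^T\x\le(1+a)t$, then $\x\in S(\vv,a)$ requires $Z>at$. Each of these events has probability at most $e^{-a^2t^2/2}\le d^{-12}$. By Fact \ref{fact:tail}, so does the event $\w_i^T\x>(1+a)t$.

(b) Apply (a) with $\vv=\w_j$ for each $j\ne i$.

(c) Let $1+\delta$ be the density of $D$, let $n(\x)$ be the number of units that fire, and let $\lambda$ be the probability under $D$ of an active example. Since $\sum_iM_i=n\gamma/\mu$, we may take $\omega=d\mu(1+\delta)/(\lambda n)$ on active inputs and $\omega=0$ elsewhere. By (b),
\[
(1-\eta)(1-d^{-9})\,d\mu\le\lambda\le(1+\eta)\,d\mu ,
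\]
and the stated bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
Call $\x$ \emph{bad} if some unit $j$ fires although $\x\notin S(\vv_j,4\alpha)$. In the proof of Lemma \ref{lem:geom}(a), the variance of $Z$ is now at most $\varepsilon^2$. Using $D^+\le2\gamma/(d\mu)$, an example is bad with probability at most $2\exp(-8\alpha^2t^2/\varepsilon^2)\le2d^{-10/\varepsilon^2}$. So with probability $1-\varepsilon/2d$ no example is bad. In that case only unit $i$ can fire on an example in $K_i$, so $\w_i$ is feasible for the $i$th program. The shortest solution has norm at most $1$, and normalizing it preserves feasibility.

It remains to show that no unit vector $\vv$ with $\|\vv-\w_i\|>\varepsilon/2$ is feasible. Write $\vv=\cos\vartheta\,\w_i+\sin\vartheta\,\bm n$, where $\bm n\perp\w_i$ is a unit vector and $\varepsilon/2\le\vartheta\le\pi$. Consider the event
\[
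t<\w_i^T\x<t+\frac{\varepsilon}{4t},\qquad\bm n^T\x<-1 .
\]
On this event $\vv^T\x<t$. Indeed, for $\vartheta\le\pi/2$ we have $\vv^T\x\le\w_i^T\x-\varepsilon/\pi$, and otherwise $\vv^T\x\le0$.

By Fact \ref{fact:tail}, the first condition has $M_i$-probability at least $\varepsilon/5$. Given $\w_i^T\x$ in this range, the second has probability more than $0.15$. Under the same conditioning, Lemma \ref{lem:geom}(a) shows that $\x\in K_i$ and no other unit fires, except with probability $2d^{-9}$. Lemma \ref{lem:geom}(c) now gives
\[
D^+\{\x\in K_i:\vv^T\x<t\}\ge\frac{\varepsilon}{40d}.
\]
As $\vv$ varies, these sets have VC dimension at most $d+1$. By Fact \ref{fact:net}, the sample meets all of them, for every $i$, except with probability $de^{-d/\varepsilon}\le\varepsilon/2d$. In particular each $K_i$ contains an example, so the shortest solution is nonzero and $\vv_i'$ is well defined. Being feasible, $\vv_i'$ is within $\varepsilon/2$ of $\w_i$.
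\end{proof}

\end{document}
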